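# SHARP BOUNDS FOR THE INDEX OF SOME VAPNIK–CHERVONENKIS CLASSES

Claude

*Autonomous unpublished manuscript*

Positivity sets are formed from a polynomial of degree $d$ by taking alternating suprema and infima over fixed infinite sets. Each of these sets, and the set of parameters, is either semialgebraic or the graph of a Pfaffian chain over a semialgebraic set of pure dimension. The largest possible Vapnik–Chervonenkis (VC) index is found to within an additive constant, and the largest number of traces on $N$ points to within a constant factor. The constants depend on the sets but not on $d$ or $N$.

*Key words and phrases.* Vapnik–Chervonenkis index, semialgebraic sets, Pfaffian functions, positivity sets.

## 1. Introduction

For a class $\mathscr C$ of subsets of a set $X$, write $m^{\mathscr C}(N)$ for the greatest number of traces that its members leave on a set of $N$ points. The *index* $V(\mathscr C)$ is the first $N$ at which this number falls below $2^N$, and $\mathscr C$ is a *VC class* if there is such an $N$. Subject to measurability, empirical measures obey a uniform law of large numbers [Vapnik and Chervonenkis (1971)] and a central limit theorem [Dudley (1978)] over such a class. The corresponding finite sample inequalities require estimates of $m^{\mathscr C}$ or $V(\mathscr C)$.

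Stengle and Yukich (1989), Theorem 1, proved that the sets

$$\Big\{x \;\Big|\; \sup_{t\in T}\inf_{u\in U}P(x,a,t,u)>0\Big\},\qquad a\in\mathbb R^n,\tag{1}$$

form a VC class when $P$ is a polynomial and $T,U$ are semialgebraic. They gave no estimate of the index. Laskowski (1992) extended finiteness to all families definable in an o-minimal structure, which covers Pfaffian functions by Wilkie (1999) and Speissegger (1999).

Estimates were obtained by Goldberg and Jerrum (1995) for polynomial formulas, and by Karpinski and Macintyre (1997) for quantifier-free Pfaffian ones. The best bound we know for quantified polynomial formulas is that of Nguyen and Nguyen (2026), which improves Le, Nguyen and Nguyen (2026). For $s$ polynomials of degree $d$ and a fixed number of quantifier blocks of sizes $p_i$, it is

$$O\Big(n\prod(p_i+1)\log 2s+n\prod p_i\,\log 2d\Big).$$

They also give lower bounds for a single minimization. Filmus, Moran, Nesterova, Rosenfeld and Shlimovich (2026) obtain $O(\log d)$ for existential formulas of fixed format involving exponentials. These results leave the coefficient of $\log d$ undetermined.

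Here we fix the sets and determine both this coefficient and the next term. Logarithms are to base 2. For any semialgebraic $T,U$ of positive dimension, the largest index of (1), over $P$ of degree at most $d$ in $(a,t,u)$, is

$$n\big[(\dim T+1)(\dim U+1)\log d+\log\log d+O(1)\big],$$

where the bound on the error depends only on $T$ and $U$.

Our main theorem allows any fixed number of alternations, and it allows the sets to be Pfaffian graphs, as defined below. The coefficient is then no longer a product: it involves both the dimension of each set and the dimension of its Zariski closure. In that generality the error may also depend on the parameter set. Section 2 gives the upper bound and Section 3 the extremal families.

## 2. VC classes and Khovanskii's method

A *Pfaffian chain* on an open set $O\subset\mathbb R^p$ is a list of analytic functions $f_1,\dots,f_r$ such that every first partial derivative of $f_j$ is a polynomial in $t,f_1,\dots,f_j$. By a *Pfaffian graph* we mean either a semialgebraic set, or a set

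$$\{(t,f_1(t),\dots,f_r(t))\mid t\in B\},$$

where $B\subset O$ is semialgebraic and has the same local dimension at all its points. Its *type* is $(k,z)$, where $k$ is its dimension and $z$ is the dimension of its Zariski closure. Equivalently, $z$ is the largest number of coordinates that are algebraically independent on the set. Semialgebraic sets have $z=k$, while the graph of $e^t$ has type $(1,2)$.

Fix $m,\omega\ge1$ and sets $T_0,\dots,T_\omega$. For a real polynomial $P$, let $\mathscr C(P)$ consist of the sets

$$\Big\{x\in\mathbb R^m\;\Big|\;\sup_{t_1\in T_1}\inf_{t_2\in T_2}\sup_{t_3\in T_3}\cdots P(x,a,t_1,\dots,t_\omega)>0\Big\},\qquad a\in T_0 .$$

Let $V_d$ and $\Pi_d(N)$ be the suprema of $V(\mathscr C(P))$ and $m^{\mathscr C(P)}(N)$ over all $P$ of total degree at most $d$ in $(a,t_1,\dots,t_\omega)$.

**THEOREM 1.** *Let $T_i$ be a Pfaffian graph of type $(k_i,z_i)$ with $k_i\ge1$, for $0\le i\le\omega$. Put*

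$$n=k_0,\qquad K_i=\prod_{1\le j<i}(k_j+1),\qquad E=z_0+n\sum_{i=1}^{\omega}K_iz_i .\tag{2}$$

*There is a constant $C$, depending only on the sets, such that for all $d\ge2$ and $N\ge1$,*

$$|V_d-E\log d-n\log\log d|\le C,\tag{3}$$

$$C^{-1}\min\{2^N,N^nd^E\}\le\Pi_d(N)\le C\min\{2^N,N^nd^E\}.\tag{4}$$

For the upper bound we assign to each trace a different critical value of a linear function, in the tradition of Warren (1968). The manifolds involved use at most $nK_i$ copies of $T_i$. They resemble the fibre products of Gabrielov, Vorobjov and Zell (2004).

We first count critical values. A *tower* on $\mathbb R^\nu$ is a list of analytic functions $f_1,\dots,f_r$ of $w\in\mathbb R^\nu$ in which each $f_j$ either is algebraic over $\mathbb R(w,f_1,\dots,f_{j-1})$ or has its first partial derivatives in $\mathbb R[w,f_1,\dots,f_j]$. Degrees will refer to expressions as polynomials in $(w,f)$. The *transcendence degree* of the tower is that of $\mathbb R(w,f)$ over $\mathbb R$. By implicit differentiation, this field is closed under partial derivatives.

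The next lemma is the argument of Khovanskii (1991), arranged so that algebraic members cost only a constant factor.

**LEMMA 2.** *Fix a tower on $\mathbb R^\nu$ of transcendence degree $z$. If $\deg g_i\le\beta_i$ and $1\le\beta_i\le\beta$, then $g_1=\dots=g_\nu=0$ has $O(\beta_1\cdots\beta_\nu\,\beta^{z-\nu})$ nondegenerate solutions.*

**PROOF.** The number $z-\nu$ counts the members transcendental over their predecessors. We use induction on $r$, for all $\nu$. The case $r=0$ is Bézout's theorem.

Suppose there are at least $M$ nondegenerate solutions. The same is then true of $g=c$ for all small $c\in\mathbb R^\nu$. Write $g(w)=G(w,f_r(w))$, where $G(w,v)$ is polynomial over the tower $f_1,\dots,f_{r-1}$ on $\mathbb R^{\nu+1}$. The zero set of a nonzero analytic function is null, and so is its image under $g$. Hence we can choose $c$ so that a prescribed nonzero analytic function vanishes at no solution of $g=c$.

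If $f_r$ is algebraic over its predecessors, let $R(w,v)$ be its minimal polynomial with denominators cleared. Choose $c$ so that $R_v(w,f_r(w))\ne0$ at the solutions. They give $M$ nondegenerate solutions of $G=c$, $R=0$. Since $R$ has fixed degree, induction gives the bound.

Otherwise $\partial_if_r=P_i(w,f_r)$, with $P_i(w,v)$ polynomial over the shorter tower. Let $\Delta(w)$ be a common denominator for the first derivatives of $f_1,\dots,f_{r-1}$. Then

$$J=\Delta^{2\nu}\det\Big(dG_1,\dots,dG_\nu,\;dv-\sum P_i\,dw_i\Big)$$

has degree $O(\beta)$ over the shorter tower. Choose $c$ to be a regular value of $g$ and of $G$, with $\Delta\ne0$ on $g^{-1}(c)$. Orient the curve $\Gamma=G^{-1}(c)$ by the cofactors of $dG$. The zeros of $v-f_r(w)$ on $\Gamma$ are simple, and at each of them $J$ has the sign of the derivative of $v-f_r(w)$ along $\Gamma$. Thus $J$ has opposite signs at consecutive zeros.

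Take a sphere, transverse to $\Gamma$, that encloses the $M$ solutions. If it meets $\Gamma$ in $M_1$ points, the enclosed part of $\Gamma$ consists of circles and $M_1/2$ arcs. For a small regular value $\epsilon$ of $J|_\Gamma$, the system $G=c$, $J=\epsilon$ therefore has at least $M-M_1$ nondegenerate solutions. By induction, both $M_1$ and $M-M_1$ are at most $O(\beta_1\cdots\beta_\nu\cdot\beta\cdot\beta^{z-\nu-1})$. □

**LEMMA 3.** *Fix a tower on $\mathbb R^\nu$ of transcendence degree $z$. Let $g_1,\dots,g_l$, $l\le\nu$, have degree at most $d$, and let $e\in\mathbb R^\nu$. Let $\Sigma$ be the set of their common zeros at which the gradients are independent and have $e$ in their span. Then $\langle e,w\rangle$ takes $O(d^z)$ values on $\Sigma$, uniformly in $g$ and $e$.*

**PROOF.** Append the first and second derivatives of the $f_j$ to the tower. This does not change $z$. By Sard's theorem, $\langle e,w\rangle$ is constant on each component of $\Sigma$.

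Using sums of squares of the $g_j$ and of minors, write $\Sigma=\{S=0,\ D>0\}$, with $S,D\ge0$ of degree $O(d)$. Choose points in $M$ different components, and put

$$\Psi=D\cdot(L-|w|^2)-\rho-\Lambda S,$$

where $L,\rho>0$ make $\Psi$ positive at these points. As $\Lambda\to\infty$, the compact sets $\{\Psi\ge0\}$ decrease to a subset of $\Sigma$. A decreasing intersection of compact connected sets is connected. So for large $\Lambda$ the chosen points lie in different components of the bounded set $\{\Psi>0\}$.

For a small regular value $c$ of $\nabla\Psi$, each of these components contains a local maximum of $\Psi-\langle c,w\rangle$. Apply Lemma 2 to $\nabla\Psi=c$. □

A semialgebraic set is a finite union of images of Nash (analytic semialgebraic) embeddings $\psi$ of spaces $\mathbb R^{k'}$ [Bochnak, Coste and Roy (1998), Proposition 2.9.10]. A Pfaffian graph of type $(k,z)$ is thus the union of the images of finitely many *charts* $\phi=(\psi,f\circ\psi)$, with $k'\le k$. We fix such charts for each $T_i$.

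The components of $\psi$, their first derivatives and the $f_j\circ\psi$ form a tower. Its transcendence degree is at most $z$, since the coordinates of $\mathbb R^{k'}$ and the derivatives of $\psi$ are algebraic over $\mathbb R(\psi)$.

All charts are definable in the Pfaffian closure of the real field, which is o-minimal [Speissegger (1999)]. We use three standard facts about definable sets and functions [van den Dries (1998)]: cell decomposition, the inequality $\dim(\overline C\setminus C)<\dim C$, and continuous differentiability on a dense open set.

Suprema and infima over noncompact sets need not be continuous. We repair this by approximating at several separated scales, an idea related to Gabrielov and Vorobjov (2009). Say that a property of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_r)$ holds *eventually* if it holds for all sufficiently small $\varepsilon_1>0$, then all $\varepsilon_2>0$ sufficiently small in terms of $\varepsilon_1$, and so on. Finite conjunctions preserve this notion.

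**LEMMA 4.** *Let $Z_\varepsilon$ be a definable family of closed subsets of a compact definable set $B$ of dimension at most $k$. Suppose each point of $B$ is eventually outside $Z_\varepsilon$. Then $Z_{\varepsilon^0}\cap\dots\cap Z_{\varepsilon^k}$ is empty, eventually in the concatenated tuple $(\varepsilon^0,\dots,\varepsilon^k)$.*

**PROOF.** Take a cell decomposition in the variables $(u,\varepsilon)$ compatible with $B$, with $Z=\{(u,\varepsilon)\mid u\in Z_\varepsilon\}$ and with the hyperplanes $\varepsilon_j=0$. Above each cell $C\subset B$ lies a cell

$$\{u\in C,\ 0<\varepsilon_j<h_j(u,\varepsilon_1,\dots,\varepsilon_{j-1})\text{ for all }j\},$$

with each $h_j$ continuous and positive, or infinite. By hypothesis this cell is not contained in $Z$, so it misses $Z$. It follows that every compact subset of $C$ eventually misses $Z_\varepsilon$. This settles $k=0$.

For $k>0$, let $B'$ be the closure of the union of the cells of $B$ of dimension below $k$ and the frontiers of those of dimension $k$. Then $\dim B'<k$. By induction, $Y=Z_{\varepsilon^0}\cap\dots\cap Z_{\varepsilon^{k-1}}$ eventually misses $B'$. When it does, $Y$ meets every cell in a compact set, so it eventually misses $Z_{\varepsilon^k}$. □

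A *lattice combination* of functions is an expression built from them by finite maxima and minima. Let $J_0$ bound the number of charts of each of $T_1,\dots,T_\omega$. A function of *level $\omega+1$* is a polynomial of degree at most $d$ in $(a,t_1,\dots,t_\omega)$. A function of *level $i\le\omega$* is a function of $y=(a,t_1,\dots,t_{i-1})$ of the form

$$\pm\max_{u}\min\{1-\rho|u|^2,\ H(y,\phi(u))\}.\tag{5}$$

Here $\rho>0$, $\phi$ is a chart of $T_i$, and $H$ is a lattice combination of at most $(k_i+1)J_0$ functions $H_j$ of level $i+1$.

The *constituents* of (5) are the *barrier* $\pm(1-\rho|u|^2)$ and the functions $\pm H_j(y,\phi(u))$, all with the sign used in (5). For bounded $y$ the maximizers stay in a bounded set. Hence, by induction, all these functions are locally Lipschitz. They are also definable.

**LEMMA 5.** *Fix $x$ and finitely many parameters $a$. There is a lattice combination of at most $J_0$ functions of level 1 that is positive at those $a$ whose sets contain $x$, and negative at the others.*

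**PROOF.** Choose $c>0$ below all the positive values taken by $\sup\inf\cdots P$ at these parameters. Membership is then equivalent, for them, to

$$\exists t_1\in T_1\ \forall t_2\in T_2\cdots\ (P>c).$$

Let $\Phi_i(y)$ be the part of this formula beginning with the $i$th quantifier. We construct a definable family $G_i(y;\varepsilon)$ of lattice combinations of at most $J_0$ functions of level $i$. For each $y$, it will be eventually positive if $\Phi_i(y)$ holds and eventually negative otherwise.

Start with $G_{\omega+1}=P-c-\varepsilon$. Since we can negate both formulas and functions, it suffices to treat an existential quantifier. Put

$$G_i(y;\rho,\varepsilon^0,\dots,\varepsilon^{k_i})=\max_\phi\max_u\min\Big\{1-\rho|u|^2,\ \min_jG_{i+1}(y,\phi(u);\varepsilon^j)\Big\}.$$

A witness for $\Phi_i(y)$ makes this eventually positive. If there is no witness, apply Lemma 4, for each $\rho$ and $\phi$, to

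$$Z_\varepsilon=\{u\mid\rho|u|^2\le1,\ G_{i+1}(y,\phi(u);\varepsilon)\ge0\}.$$

Eventually the minimum is negative for every $u$. As the maximum is attained, $G_i$ is negative too. Finally, choose one tuple for $G_1$ that works for all the given parameters. □

Let $\partial$ denote the generalized gradient of Clarke (1983), Chapter 2, which is the convex hull of the limits of nearby gradients. It has closed graph, satisfies $\partial(-f)=-\partial f$ and contains $0$ at a local extremum. For a lattice combination it lies in the convex hull of the generalized gradients of the members that attain the value of the combination.

**LEMMA 6.** *Let $G(w)$ be a function (5), with $y$ replaced by a smooth function of $w$. Then $\partial G(w)$ lies in the convex hull of the vectors $\xi$ with the following property: for some $u$, the vector $(\xi,0)$ is a convex combination of generalized gradients at $(w,u)$ of constituents whose value there is $G(w)$.*

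**PROOF.** We may take the plus sign and write $G(w)=\max_u\widehat G(w,u)$. Suppose $G$ is differentiable at $w$ and $u$ is a maximizer. Then $-\widehat G\ge-G$, with equality at $(w,u)$. Comparing directional difference quotients gives $-(\nabla G(w),0)\in\partial(-\widehat G)(w,u)$.

At an arbitrary $w$, pass to a convergent subsequence of maximizers. Every limit $\xi$ of gradients then satisfies $(\xi,0)\in\partial\widehat G(w,u)$ for some maximizer $u$. Now apply the rule for lattice combinations. □

**PROOF OF THE UPPER BOUNDS IN THEOREM 1.** Fix $x_1,\dots,x_N$. It suffices to count the traces arising from one chart $\phi_0$ of $T_0$ of positive dimension. Record these traces as vectors $\sigma\in\{\pm1\}^N$, and choose a parameter for each. Lemma 5, composed with $\phi_0$, gives functions $G_j(w)$ such that, for one small $\rho>0$, each

$$H_\sigma(w)=\min\{1-\rho|w|^2,\ \sigma_1G_1(w),\dots,\sigma_NG_N(w)\}$$

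is positive somewhere. For small $c>0$, the sets $\{H_\sigma\ge c\}$ are nonempty, compact and pairwise disjoint. Define

$$h_\sigma(e,c)=\max\{\langle e,w\rangle\mid H_\sigma(w)\ge c\}.$$

These functions are $C^1$ on a dense open set. There $\nabla_eh_\sigma$ equals the maximizer $w_\sigma$, so their gradients are pairwise different. We can therefore fix $(e,c)$ in that set, with $e\ne0$, such that the numbers $h_\sigma(e,c)$ are all different.

Since $e\ne0$, we have $H_\sigma(w_\sigma)=c$. Also $h_\sigma(e,H_\sigma(w))-\langle e,w\rangle$ is nonnegative near $w_\sigma$ and vanishes there. By the chain rule [Clarke (1983), Theorem 2.3.9], $e$ is a multiple of an element of $\partial H_\sigma(w_\sigma)$.

We now remove the levels one at a time. At stage $i$ we have a space $\mathbb R^\nu$ with $\nu\le nK_i$, a point $w^*$ extending $w_\sigma$, and a list of functions on $\mathbb R^\nu$. Each is a barrier or a function of level $i$ composed with charts, and

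$$(e,0)\in\operatorname{span}\bigcup\{\partial g(w^*)\mid g\text{ in the list},\ g(w^*)=c\}.\tag{6}$$

At stage 1 the list consists of $1-\rho|w|^2$ and the level 1 functions occurring in the $G_j$, with both signs. It has $O(N)$ members and does not depend on $\sigma$.

By (6), the vector $(e,0)$ is spanned by gradients of barriers and by vectors $\xi$ from Lemma 6, all coming from functions with value $c$. Select at most $\nu$ of these vectors that still span it. Keep the selected barriers. For each selected $\xi$, introduce a fresh block of variables $u$, extend $w^*$ by the corresponding value of $u$, and put the constituents, in these variables, on the new list. One function may receive several blocks.

The zero component in $(\xi,0)$ ensures that (6) persists. We have added at most $nK_i$ charts of $T_i$, and the new dimension is at most $nK_i(1+k_i)=nK_{i+1}$.

At stage $\omega+1$ every function is smooth. Select $g_1,\dots,g_l$ with value $c$ at $w^*$ whose gradients are independent and span $(e,0)$. They have degree at most $d$ over the concatenated towers of the charts used. Only finitely many such towers can occur, and each has transcendence degree at most $z_0+\sum nK_iz_i=E$. By Lemma 3, a given final system accounts for $O(d^E)$ of the numbers $h_\sigma(e,c)$.

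The final system is determined by the multisets of functions selected at the successive stages. The first has at most $n$ members, from a list of length $O(N)$. Each later one has $O(n)$ members, from a list of length $O(n)$. So the number of final systems is at most

$$\binom{O(N)+n}{n}2^{O(n)},\tag{7}$$

with constants depending only on $T_1,\dots,T_\omega$. Hence $\Pi_d(N)=O(N^nd^E)$.

If $N$ points are shattered, then $N\le E\log d+n\log N+O(1)$. This gives first $N=O(\log d)$ and then the upper bound in (3). □

**REMARK.** The upper bounds did not use $k_i\ge1$, so nonempty finite sets are allowed in them.

## 3. Extremal families of positivity sets

The lower bounds need much less than a Pfaffian structure.

**THEOREM 7.** *Let $T_0,\dots,T_\omega$ be arbitrary subsets of Euclidean spaces. Suppose $T_i$ contains a $C^1$ submanifold $T_i'$ of dimension $k_i\ge1$ whose Zariski closure has dimension $z_i$. Then, with the notation (2), the lower bounds for $V_d$ and $\Pi_d(N)$ in (3) and (4) hold.*

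This completes Theorem 1. For a semialgebraic set, take $T_i'$ to be the image of any chart of top dimension. For the other Pfaffian graphs, the images of the charts of top dimension have dense union, so one of them has Zariski dimension $z_i$.

**PROOF.** We construct a game that computes the parity of the integer part of a large number, and then use it to read binary digits. One player writes the number in digits and the opponent chooses a digit to check. The use of an opposing quantifier to reuse one test is familiar from Davenport and Heintz (1988). Here it must be done without spending any variable on the choice. Throughout, $\delta$ is a large integer.

*Interpolation.* On $T_i'$ the polynomials of degree at most $\delta$ span a space of dimension at least $\binom{\delta+z_i}{z_i}$. So there is a set $C_i\subset T_i'$ of that many *centres*, with polynomials $L_c$ of degree at most $\delta$ equal to 1 at $c$ and 0 at the other centres. We use them to extend any function on $C_i$ to a polynomial.

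Choose linear maps $\pi_c$ into $\mathbb R^{k_i}$ that are invertible on the tangent spaces at the centres, and set

$$\pi_i(t)=\sum_cL_c(t)^2\,\pi_c(t-c),$$

$$\zeta_i(t)=\Big(1-\sum_cL_c(t)^2\Big)^2+\sum_cL_c(t)^2|t-c|^2+|\pi_i(t)|^2 .$$

These have degree $O(\delta)$ and the following properties, in which constants may depend on $\delta$.

(a) For $c\in C_i$, bounded $w\in\mathbb R^{k_i}$ and small $\epsilon>0$, there is $t\in T_i'$ with $t=c+O(\epsilon)$, $\pi_i(t)=\epsilon w$ and $\zeta_i(t)=O(\epsilon^2)$. This follows from the inverse function theorem.

(b) Everywhere, $|\pi_i|^2\le\zeta_i$ and $L_c^2\le1+\sqrt{\zeta_i}$. As $\zeta_i(t)\to0$, the distance from $t$ to $C_i$ tends to 0, because some $L_c(t)^2$ stays away from 0.

Let $k^*=\max_{i\ge1}k_i$. For $i\ge1$, choose an integer $H_i$ of order $\delta^{z_i}$ and a surjection

$$(g_i,j_i):C_i\to\{-H_i,\dots,H_i\}\times\{0,\dots,2k^*\}.$$

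*The game.* Put $\sigma_i=(-1)^{i-1}$. Let $\alpha_i=0$ for odd $i$ and $\alpha_i=1/2$ for even $i$, so that $\sigma_i\cos2\pi(y+\alpha_i)=\cos2\pi y$. Set $R_\omega=H_\omega-1$ and, for $i<\omega$,

$$M_i=\lfloor R_{i+1}/(4k_i)\rfloor,\qquad R_i=H_iM_i^{k_i+1}.$$

For large $\delta$ all $M_i\ge2$, and $R_1$ has order $\delta^F$, where $F=\sum K_iz_i$.

Given $0<\eta_1\le1/8$, put $\eta_{i+1}=\eta_i/(4k_iR_i)$. We construct continuous functions $v_i$ with the following property.

($*$) *If $|y|\le R_i$ and $y$ is farther than $\eta_i$ from every zero of $\cos2\pi y$, then $v_i(y)$ has the sign of $\cos2\pi y$.*

For $i=\omega$ take

$$\sigma_\omega v_\omega(y)=\max_{g\in\mathbb Z,\ |g|\le H_\omega}\big[\tfrac1{16}-(y-g-\alpha_\omega)^2\big].$$

For $i<\omega$, drop the subscript from $k,M,H,\sigma,\alpha$, and write $\eta=\eta_{i+1}$. A move consists of an integer $|g|\le H$ and a vector $u=(u_0,\dots,u_{k-1})$ with $|u|\le kM$. It determines $u_k$ by

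$$y=\sum_{j<k}u_jM^j+gM^k+u_kHM^k.\tag{8}$$

Define $\sigma v_i(y)$ as the maximum, over all moves, of the minimum of the $2k+1$ numbers

$$\sigma v_{i+1}(u_0),\qquad \sigma v_{i+1}\big(u_j+\alpha\pm(\tfrac14-2\eta)\big),\quad1\le j\le k.\tag{9}$$

If $|y|\le R_i$, then $|u_k|\le M+1+2k\le3kM$. So every argument in (9) has modulus at most $4kM\le R_{i+1}$.

Let $y$ be as in ($*$). If $\sigma\cos2\pi y>0$, successive division gives a move with $u_1,\dots,u_k$ integers. Then $u_0\equiv y\pmod1$, and all the numbers (9) are positive.

If $\sigma\cos2\pi y<0$, suppose some move makes all of them nonnegative. For $j\ge1$, both numbers $u_j\pm(\frac14-2\eta)$ are then within $\frac14+\eta$ of integers. This forces $u_j$ to be within $3\eta$ of an integer. By (8), $y-u_0$ is within $3kR_i\eta\le\eta_i-\eta$ of an integer. Hence $\sigma v_{i+1}(u_0)<0$, a contradiction. This proves ($*$).

Thus $v_1(y)$ is the value of a game with $\omega$ rounds. In round $i$, player $\sigma_i$ first picks an index $j_i$, naming one of the numbers (9) of the preceding round if there is one. The player then picks $g_i$ and, if $i<\omega$, a vector $u$. Surplus indices name the first number in (9).

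For fixed indices the payoff is quadratic in $y$, the $g_i$ and the vectors. Interpolating in the indices gives one polynomial of bounded degree. In round $i<\omega$ substitute

$$u=2k_iM_iw_i/(1+|w_i|^2),$$

which maps both $\mathbb R^{k_i}$ and its unit ball onto the permitted ball. Clear denominators by a factor that is at least 1.

Now let $Y$ be a finite subset of $[0,R_1]\setminus\mathbb Z$. Play the game at $y/2-1/4$, with $\eta_1$ small enough for $Y$, and rescale the payoff. We obtain a polynomial $Q(y,g,j,w)$ whose degree is at most a number $s$ depending only on $k_1,\dots,k_\omega$. For $y\in Y$, the player $\sigma=(-1)^{\lfloor y\rfloor}$ can ensure $\sigma Q\ge3$ using only $|w_i|\le1$, whatever vectors the opponent uses.

*Transfer to the sets $T_i$.* For $0<\epsilon\le1$, put $Z_i=\zeta_i(t_i)/\epsilon^2$ and

$$P^*(y,t)=Q\Big(y,\big(g_i(t_i),\,j_i(t_i),\,\pi_i(t_i)/\epsilon\big)_i\Big)-\kappa\sum_{i=1}^\omega\sigma_iZ_i^{s}.$$

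This has degree at most $s$ in $y$ and $O(\delta)$ in $t$. We claim that, for suitable $\kappa,\epsilon>0$,

$$(-1)^{\lfloor y\rfloor}\sup_{t_1\in T_1}\inf_{t_2\in T_2}\cdots P^*(y,t)\ge1,\qquad y\in Y.\tag{10}$$

The constants $B_1,B_2,B_3$ that follow are independent of $\epsilon$. By (b), the first term of $P^*$ has modulus at most $B_1(1+Z)^{s/2}$, where $Z=\max Z_i$. By (a), for small $\epsilon$ the winner $\sigma$ can represent each move of the winning strategy by a point with $Z_i\le B_2$. Choose $\kappa$ with $\kappa\omega B_2^s\le1$. Then choose $B_3\ge B_2$ such that

$$\kappa Z^s\ge B_1(1+Z)^{s/2}+2\qquad\text{for }Z\ge B_3.$$

If the opponent ever plays a point with $Z_i>B_3$, the winner continues with any points having $Z_i\le B_2$, and obtains $\sigma P^*\ge1$.

Otherwise, by (b), the opponent's points are uniformly close to centres as $\epsilon\to0$. The winner reads a point $t_i$ near $c$ as the move $(g_i(c),j_i(c),\pi_i(t_i)/\epsilon)$ and follows the strategy. All arguments of $Q$ stay bounded. So for small $\epsilon$, replacing the values of $g_i,j_i$ at the centres by their values at the points played changes $Q$ by at most 1. The winner's own penalties cost at most 1 more. This proves (10).

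*Reading digits.* Let $r$ be the largest integer with $2^r+3\le R_1$. Consider pairs $(c,y)\in C_0\times(0,2^r)^n$ and *tests*

$$(c,y)\mapsto\lambda y_j+\beta(c),\qquad 0\le\lambda\le1,\quad\beta:C_0\to[0,2].$$

The *outcome* of a test is the parity of the integer part of its value.

Take finitely many pairs and $N$ tests, with no integer values. By (a), represent $(c,y)$ by a parameter $a\in T_0'$ near $c$ with $\pi_0(a)=\epsilon_0y$. For small $\epsilon_0$, the polynomial

$$\ell(a)=\lambda\,\pi_0(a)_j/\epsilon_0+\beta(a)$$

is nonintegral at these parameters and has the same integer parts as the test. Let $Y$ be the set of all values so obtained. Each $P^*(\ell(a),t)$ has degree at most $C'\delta$, with $C'$ depending only on the $k_i$.

Interpolation in the first coordinate of $x$ makes these $N$ polynomials the specializations of one $P$ at $N$ points. By (10), different vectors of outcomes give different traces of $\mathscr C(P)$. For large $d$, take $\delta=\lfloor d/C'\rfloor$.

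The second term of (3) comes from the code of Hamming (1950). For $b\ge1$ put $h=\lfloor\log(b+1)\rfloor$. For $0\le\iota\le b$, let $e_\iota\in\mathbb F_2^b$ have ones in exactly its last $\iota$ places. Since $e_1,\dots,e_b$ is a basis, some linear map sends $\{e_0,\dots,e_b\}$ onto $\mathbb F_2^h$. Its kernel $\mathscr K$ has $2^{b-h}$ elements, and the cosets $e_\iota+\mathscr K$ cover $\mathbb F_2^b$.

Choose the largest $b$ with $2^{n(b-h)}\le|C_0|$, and a surjection $(\gamma_1,\dots,\gamma_n):C_0\to\mathscr K^n$. Then

$$nb=z_0\log d+n\log\log d+O(1).$$

Use all pairs $(c,y)$ with

$$y_j=\mu_j+\frac{\iota_j+1/2}{b+1},\qquad \mu_j\in\{0,\dots,2^r-1\},\quad\iota_j\in\{0,\dots,b\}.$$

The tests $2^{-l}y_j$, $0\le l<r$, read the binary digits of $\mu_j$. The tests

$$y_j+\frac{l}{b+1}+\gamma_j(c)_l,\qquad1\le l\le b,\tag{11}$$

have outcome vector $\mu_je_b+e_{\iota_j}+\gamma_j(c)$ in $\mathbb F_2^b$. For given $\mu_1,\dots,\mu_n$, these $n$ vectors can be prescribed freely. Hence we shatter

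$$N_0=n(r+b)=E\log d+n\log\log d+O(1)$$

points, which is the lower bound in (3).

This also gives the lower bound in (4) for $N\le N_0$. By monotonicity it gives the bound for $N_0\le N\le C''\log d$, with any fixed $C''$.

For larger $N$, use (11) with $b=\lfloor N/(2n)\rfloor$ and $\gamma_j=0$. Add the $nr$ digit tests, and $\lfloor\log|C_0|\rfloor$ tests with $\lambda=0$ and $\beta\in\{1/2,3/2\}$ that distinguish at least half of the centres. If $C''$ is large, there are at most $N$ tests. They have at least $\frac12|C_0|\,2^{nr}(b+1)^n$ outcome vectors, which is of order $N^nd^E$.

Finally, for bounded $d$ the lower bound in (3) is trivial. The one in (4) follows by placing thresholds on $n$ coordinates that are local coordinates on $T_0'$. □

**REMARK.** The shattered set has $O(\log d)$ points, so interpolation in $x$ adds only $O(\log d)$ to the degree. Therefore (3) also holds when $d$ bounds the total degree of $P$ in all its variables, even for $m=1$.

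As an example, take $T_0=\mathbb R^n$ and let $T,U$ be plane curves in (1). The coefficient of $\log d$ depends on which curve is transcendental:

| $T$ | $U$ | $E$ |
|---|---|---|
| circle | circle | $4n$ |
| graph of $e^t$ | circle | $5n$ |
| circle | graph of $e^u$ | $6n$ |
| graph of $e^t$ | graph of $e^u$ | $7n$ |

In the setting of Stengle and Yukich the error can also be controlled uniformly in $n$.

**COROLLARY 8.** *Let $T_0=\mathbb R^n$, let $T_1,\dots,T_\omega$ be semialgebraic sets of positive dimension, and put $K=\prod_{i=1}^\omega(\dim T_i+1)$. For all $n\ge1$ and $d\ge2$,*

$$|V_d-n(K\log d+\log\log d)|\le Cn,$$

*where $C$ depends only on $T_1,\dots,T_\omega$.*

**PROOF.** Here $z_i=k_i$, so (2) telescopes to $E=nK$. For the lower bound, apply Theorem 1 with $T_0=\mathbb R$ to each coordinate of $a$. Place the $n$ shattered sets at different points and interpolate in $x$.

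For the upper bound use the identity chart of $T_0$. When $N\ge n$, (7) is at most $2^{O(n)}(N/n)^n$. It remains to replace Lemma 3 by the uniform bound $2^{O(n)}d^{nK}$.

For each chart $\phi$ of $T_1,\dots,T_\omega$, take the complex Zariski closure of the image of $u\mapsto(u,\phi(u),\phi'(u))$. It is irreducible, has the dimension of the chart, and has bounded degree. The forms $d\phi-\phi'\,du$ vanish on its regular part. Pulling back to a resolution of singularities shows that they vanish on the regular part of every subvariety as well.

For a final system $g_1,\dots,g_l$, let $W$ be the product of $\mathbb C^n$ and these varieties, one for each block. It has dimension $\nu\le nK$ and degree $2^{O(n)}$. The numbers to be counted are critical values of

$$\mathscr L=\langle e,a\rangle-\sum_{j\le l}\lambda_j(g_j-c).$$

Written with the coordinates $\phi'$, the critical equations have bidegree at most $(d,1)$ on $W\times\mathbb C^l$. On each irreducible component of their solution set $d\mathscr L=0$, so $\mathscr L$ is constant.

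Embed $\overline W\times\mathbb P^l$ by the forms of bidegree $(d,1)$. The image has degree $\binom{\nu+l}{l}d^\nu\deg W$, and the equations become linear. A linear section of a projective variety has at most as many components as the degree of the variety [Fulton (1984), Example 8.4.2]. Since $l\le\nu$, this is the required bound.

Thus a shattered set of $N\ge n$ points satisfies $2^{N/n}=O\big((N/n)\,d^K\big)$. It follows that $N/n\le K\log d+\log\log d+O(1)$. □

We do not know whether the error in (3) is still $O(n)$ when $T_0=\mathbb R^n$ and the other sets are general Pfaffian graphs. Our proof would need much better control of the constant in Lemma 2 for products of many copies of one tower.
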